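\documentclass[pre,aps,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\begin{document}

\title{Optimal time to reach cyclic states with few switches in the co-action minority game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $2N+1$ agents in the co-action minority game who follow a common strategy, randomize privately, and observe only past attendances. Rajpal and Dhar described a cyclic state in which every agent wins $N$ times per period and at most two agents switch restaurants each day, and reached it in about $N/\ln 2$ days on average. We prove that the least expected time to reach this state is $(2\kappa+o(1))N/\ln N$. Here $\kappa$ is the limiting minimum entropy, per agent, of an attendance record that gives the agents unique IDs. We show that $1\le\kappa<1.924$, but do not find it in closed form. We also determine what is gained by allowing $s$ switches per day in the cyclic state. The least expected time is then $(2+o(1))N\ln s/(s\ln N)$, provided that $s\to\infty$ and $s=o(N/\ln N)$, and it is of this order throughout $2\le s\le N/\ln N$.
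\end{abstract}

\maketitle

\section{Introduction}

The Minority Game of Challet and Zhang \cite{cz} is a standard model of how agents who cannot talk to one another share a scarce resource. Each day, $2N+1$ agents choose between two restaurants, and those in the less crowded one win. In the original game they follow simple adaptive rules. Sasidevan and Dhar \cite{sd} introduced the co-action version, in which they are rational and may randomize. If attendances are public, an $N:(N+1)$ split can be found in a time of order $\log\log N$ \cite{dsc}. Repeating this split is efficient, but the same agents lose every day.

Rajpal and Dhar \cite{rd} argued that patient agents should aim instead for a cyclic state, in which each of them wins $N$ times in every $2N+1$ days. They singled out one such state, partly because at most two agents change restaurant on any day. To enter it, $N+1$ agents must acquire distinct identification numbers (IDs). Their strategy does this by repeated random splitting, and takes $N/\ln2$ days on average to leading order, apart from a tiny log-periodic modulation. They left open whether it is optimal, and asked for the fastest way of assigning IDs.

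We answer these questions to leading order, for agents who use a common strategy and private randomness. The optimal expected time to reach their state is $(2\kappa+o(1))N/\ln N$, where $\kappa$ is an entropy constant between $1$ and $1.924$. The optimal time is therefore sublinear, and its leading term does not oscillate. The same constant governs the assignment of IDs when a vanishing probability of error is allowed.

One may also ask how much of this time is the price of having so few switches. We allow any cyclic state with at most $s$ switches per day. For $s\to\infty$ and $s=o(N/\ln N)$, we show that the optimal expected time is $(2+o(1))N\ln s/(s\ln N)$. For example, it is asymptotic to $2\alpha N^{1-\alpha}$ when $s=\lfloor N^\alpha\rfloor$ with $0<\alpha<1$.

The closest earlier work outside the minority game concerns channels that report the number of simultaneous transmitters. Pippenger \cite{pip} proved that their capacity is one, and Ruszink\'o and Vanroose \cite{rv} gave a constructive proof based on coin weighing \cite{er}. The idea of separating users in sublinear time by measuring many groups together comes from this work. We carry it out with Lindstr\"om's coin-weighing construction \cite{lind} (see also \cite{jp}). The information needed to separate users was studied by Hajek \cite{hajek} and by Kang and Yu \cite{ky}, and the time needed to single out one user by Neely \cite{neely}. Our lower bounds use the dependence-balance idea of Hekstra and Willems \cite{hw}, which Kramer and Gastpar \cite{kg} applied to Gaussian channels with feedback. What we add is the matching of upper and lower bounds, including the leading constants, and the dependence on $s$.

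Section~\ref{model} defines the model and states the results. Section~\ref{cycles} constructs cyclic states with few switches. Section~\ref{tools} develops strategies for forming groups and measuring their sizes, and Section~\ref{time} uses them to bound the expected times. Section~\ref{lower} proves that these times are optimal. Section~\ref{summary} contains some concluding remarks.

\section{Definition of the Model}\label{model}

There are $n$ agents and two restaurants, A and B. In the game itself $n=2N+1$, but we also need smaller populations. Agent $i$ has a private seed $\omega_i$, which supplies all her random choices. The seeds are independent and uniform on $[0,1]$. The attendance $Y_t$ at A on day $t$ is announced that evening, and $Y=(Y_1,Y_2,\dots)$ is the \emph{record}.

As in \cite{rd}, the agents know $n$, have unlimited memory, and all use the same strategy. A \emph{strategy} assigns a measurable set $Q_h\subseteq[0,1]$ to each finite sequence $h$ of attendances. After the record $h$, agent $i$ goes to A exactly when $\omega_i\in Q_h$.

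A \emph{perfect stretch} consists of $2N+1$ consecutive days in which every agent wins exactly $N$ times. A \emph{cyclic state} is the endless repetition of the choices made in a perfect stretch. It is an \emph{$s$-cycle} if at most $s$ agents change restaurant between any two consecutive days. In the \emph{Rajpal--Dhar (RD) cycle}, $N$ agents are always at A. The others have IDs $1,\dots,N+1$, and the agent with ID $r$ is at A only on day $2r-1$ of each period. This is a $2$-cycle.

Let $\tau$ be the least $t$ such that the play from day $t+1$ onwards is a state of the desired kind, in any phase and with any assignment of roles. The agents need not know on day $\tau$ that they have succeeded. We write $T_{\rm RD}(N)$ for the infimum of $\E\tau$ over all strategies when the target is the RD cycle, and $T(N,s)$ for the infimum when any $s$-cycle will do.

A \emph{procedure} is a strategy with a stopping rule that depends on the record and stops with probability one. At the end, each agent computes a label from the record and her seed. The agents are \emph{named} if the labels are a permutation of $1,\dots,n$. Let $H_n$ be the infimum of the Shannon entropy of the final record, over procedures that name $n$ agents with probability one. We use natural logarithms, and $H_0=H_1=0$. A probability is \emph{negligible} if it tends to zero faster than every power of $1/n$.

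\begin{theorem}\label{one}
The limit $\kappa=\lim_{n\to\infty}H_n/n$ exists, and
\begin{equation}\label{kappa}
1\le\kappa\le1+\gamma+\tfrac12\ln2<1.924,
\end{equation}
where $\gamma$ is Euler's constant. There are procedures that name $n$ agents within $(2\kappa+o(1))n/\ln n$ days with negligible failure probability. Any procedures whose failure probability tends to zero take at least $(2\kappa-o(1))n/\ln n$ days on average. Moreover,
\begin{equation}\label{mainRD}
T_{\rm RD}(N)=(2\kappa+o(1))\frac{N}{\ln N}.
\end{equation}
\end{theorem}

\begin{theorem}\label{two}
If $s\to\infty$ and $s=o(N/\ln N)$, then
\begin{equation}\label{mains}
T(N,s)=(2+o(1))\frac{N\ln s}{s\ln N}.
\end{equation}
For all large $N$ and all $2\le s\le N/\ln N$, the ratio of $T(N,s)$ to $N\ln s/(s\ln N)$ lies between two positive absolute constants.
\end{theorem}

\section{Cyclic States with Few Switches}\label{cycles}

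We begin with two facts about a perfect stretch. First, it contains $N(2N+1)$ wins, so every day has exactly $N$ winners and $Y_t\in\{N,N+1\}$. Second, it cannot have both an agent who is always at A and one who is always at B, since their wins would add up to $2N+1$.

Thus the agents who never move in a cyclic state all sit in one restaurant. There are at most $N$ of them, since they sometimes win. Each of the others moves at least twice per period, which makes at least $2N+2$ moves in $2N+1$ days. Hence $s=2$ is the smallest possible value.

We now show that a $2b$-cycle can be played by classes of up to $b$ agents who move together. Suppose that the population consists of one agent $z$ and two camps $U$ and $V$ of $N$ agents each. Suppose that $V$ is partitioned into nonempty classes of known sizes, each at most $b$, and that some disjoint classes of known sizes at most $b$ are marked in $U$. Finally, suppose that each camp has some \emph{reserve} classes, such that every integer from $0$ to $b-1$ is the total size of a subcollection of them.

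On an ordinary day $U$ goes to A and $V$ goes to B. We call it a $U$-day if $z$ goes to B, so that $U$ wins, and a $V$-day if $z$ goes to A. Start with $N$ $U$-days and $N+1$ $V$-days. Each member of $U$ then has $N$ wins, each member of $V$ has $N+1$, and $z$ has none.

We transfer the surplus to $z$ by \emph{exchanges}. An exchange for a class of size $c$ takes place on a day when its camp wins. The class trades places with $z$ and with reserve classes of the other camp of total size $c-1$. The attendance is unchanged. Each member of the class loses one win, and each of the $c$ agents who replace them gains one.

Put one token on each class of $V$. While a token remains, remove it, schedule an exchange for its class, and put a token on each reserve class used in that exchange. The tokens on a class always count the wins above $N$ of each of its members. The number of tokens, weighted by class size, starts at $N$ and falls by $c-(c-1)=1$ at each step. So the process ends after exactly $N$ exchanges, and every agent, including $z$, then has $N$ wins.

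Place the exchanges on days $2,4,\dots,2N$, giving each of these days the type that its exchange requires. This uses at most $N$ days of either type, so the odd days can be chosen to complete the totals $N$ and $N+1$. Of two cyclically consecutive days, at most one has an exchange. Between them at most $c+(c-1)\le 2b-1$ agents other than $z$ move. We have therefore constructed a $2b$-cycle.

As an example, take eleven agents and $b=2$. Let $V$ consist of two pairs and a single agent $v_0$, and let $u_0$ be a reserve agent in $U$. Each pair is exchanged once with $\{z,u_0\}$. Then $v_0$ is exchanged once with $z$, and $u_0$ twice with $z$. Everyone wins five times in eleven days.

\section{Strategies for Forming and Measuring Groups}\label{tools}

A \emph{cell} is a set of agents such that each agent knows whether she belongs to it. A \emph{group} is a cell whose size is public. A group can run any procedure while the other agents wait at B. Every new procedure uses fresh digits of the seeds.

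\subsection{Halving, and the constant $\kappa$}

Let the members of a group of $g\ge2$ agents choose restaurants by tossing coins. If the group splits, set the smaller part aside as a class, taking the part at A in case of a tie. Repeat with the remaining agents until only one is left, who forms the last class. We call this \emph{halving}.

Each day, with probability bounded away from zero, the number of remaining agents falls to at most $3/4$ of its value. Halving thus takes $O(\ln g)$ days on average, and its record has entropy $O(\ln^2g)$. The last class has size one, and every other class is no larger than all later classes together. By backward induction, every integer from $0$ to $g$ is the total size of some of the classes. So halving provides reserve classes, and it also cuts a group into two groups of any prescribed sizes.

Cutting a group and naming its two parts separately gives
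\begin{equation}
H_{g+g'}\le H_g+H_{g'}+O(\ln^2(g+g')).
\end{equation}
A theorem of de Bruijn and Erd\H{o}s \cite{dbe} says that $a_n/n$ converges if $a_n\ge0$ and $a_{m+n}\le a_m+a_n+f(m+n)$, where $f$ is positive and increasing with $\sum f(n)/n^2<\infty$. Hence $\kappa$ exists.

The lower bound in Eq.~(\ref{kappa}) is the usual partition bound \cite{hajek,ky}. For a given final record, let $p_j$ be the measure of the set of seeds that receive label $j$. If naming is certain, this record has probability at most $n!\,p_1\cdots p_n\le n!/n^n$. Therefore $H_n\ge\ln(n^n/n!)=n-O(\ln n)$.

For the upper bound we use the \emph{splitting procedure} of \cite{rd}. Each day one group of size at least two is split by coin tosses, until only single agents remain. It needs $n-1$ proper splits, and each day produces one with probability at least $1/2$. Its record is equivalent to the unordered set of the agents' strings of tosses. This set has probability $n!\,2^{-\ell}$, where $\ell$ is the total number of tosses. Thus $H_n\le(\ln2)\E\ell-\ln n!$.

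The mean of $\ell$ is a classical quantity in digital searching \cite{knuth}, and we need only a simple estimate. An agent tosses until her string differs from all the others. So $\E\ell=n\E\lceil W/\ln2\rceil$, where $W$ is the maximum of $n-1$ independent exponential variables of mean one. We have $\E W=\ln n+\gamma+o(1)$, and $W-\ln n$ has a continuous limit law. Along a sequence on which the fractional part of $\log_2n$ tends to $x$, the mean increase caused by rounding up therefore has a limit. The average of this limit over $x\in[0,1]$ is $1/2$. Choosing an $x$ for which it is at most $1/2$, and using Stirling's formula, completes the proof of Eq.~(\ref{kappa}).

\subsection{Measuring many cells together}

Fix $0<\epsilon<1/8$. In what follows the constants in $O(\epsilon)$ are absolute, while other asymptotic terms may depend on $\epsilon$. Let $M$ be large, and put $L=\lfloor M^{1/2-\epsilon}\rfloor$.

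Suppose that disjoint cells are arranged in $K$ blocks of $k$ cells each. Let $x_j\in\mathbb Z^k$ be the vector of sizes in block $j$, and let $G$ be a $d\times k$ matrix with entries in $\{0,\dots,L\}$. We claim that in at most
\begin{equation}\label{multi}
d\left[(1+\epsilon)K+M^{1-\epsilon}\right]
\end{equation}
days the agents can produce a record from which each $Gx_j$ can be computed once $x_1,\dots,x_{j-1}$ are known.

The construction is Lindstr\"om's \cite{lind}. Put $r=\lfloor(1-\epsilon)\log_2M\rfloor$, and index $2^r$ days by the subsets $F$ of $\{1,\dots,r\}$. Call a subset $S$ large if $2^{|S|-1}\ge L$. By the law of large numbers, at least $2^r/(1+\epsilon)$ subsets are large.

For a large $S$ and $0\le w\le L$, fix $w$ subsets of $S$ of even size. Let $\phi_{S,w}(F)$ be $1$ if $F\cap S$ is one of them, and $0$ otherwise. With $\Lambda_Sf=\sum_{F\subseteq S}(-1)^{|F|}f(F)$, we have
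\begin{equation}\label{mobius}
\Lambda_S\phi_{S,w}=w,\qquad \Lambda_S\phi_{S',w}=0\quad\text{if }S\not\subseteq S'.
\end{equation}
For the second identity, pair the sets $F$ that differ only in a fixed element of $S\setminus S'$.

Give the blocks distinct large sets $S_1,S_2,\dots$ of nonincreasing size. For each row $i$ of $G$, spend $2^r$ days as follows. An agent in cell $l$ of block $j$ goes to A on day $F$ exactly when $\phi_{S_j,G_{il}}(F)=1$. Subtract the contributions of blocks $1,\dots,j-1$ from these attendances, and apply $\Lambda_{S_j}$. By Eq.~(\ref{mobius}), the result is $(Gx_j)_i$. If there are more blocks than large sets, we treat them in batches. At most $(1+\epsilon)K2^{-r}+1$ batches are needed, which proves the claim.

\subsection{Recovering the sizes from a list}

Now take $M=n$ and $k=\lceil\ln^3n\rceil$. Suppose that there are $m\le n$ cells, whose sizes have a known joint distribution, and fill the last block with empty cells. Suppose also that each block has a public list of at most $e^{k\eta}$ vectors, where $0\le\eta\le\ln n$, and that every $x_j$ is on its list except with negligible probability.

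Choose the entries of $G$ independently and uniformly from $\{0,\dots,L\}$, with
\[
d=\left\lceil\frac{k\eta+\ln^2n}{\ln(L+1)}\right\rceil .
\]
Two distinct vectors have the same image with probability at most $(L+1)^{-d}$. Hence the probability that some $x_j$ shares its image with a different vector on its list is at most $Ke^{-\ln^2n}$. Some fixed $G$ does at least as well, and we make it part of the strategy. The agents can then recover $x_1,x_2,\dots$ in turn. By Eq.~(\ref{multi}), all $m$ sizes become public, with negligible error probability, in at most
\begin{equation}\label{read}
(2+O(\epsilon))\frac{m(\eta+o(1))}{\ln n}+n^{1-\epsilon/2}
\end{equation}
days. We use two kinds of list.

\emph{Independent sizes.} Suppose that the sizes are independent, with a fixed distribution of finite support and entropy $\eta_0$. Put $\eta=\eta_0+k^{-1/6}$, and list the vectors of probability at least $e^{-k\eta}$. By Hoeffding's inequality, a block misses its list with probability $\exp(-\Omega(k^{2/3}))$. Hence Eq.~(\ref{read}) holds with $\eta_0$ in place of $\eta$.

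\emph{Random allocation.} Suppose that each of $g\le n$ agents chooses one of $m$ cells uniformly, where $k$ divides $m$ and $\lambda=g/m\ge1$. List the integer vectors $y$ with
\begin{equation}\label{list}
\sum_{l=1}^k|y_l-\lambda|\le2k\sqrt\lambda .
\end{equation}
Since $\sum_{y\in\mathbb Z}e^{-|y-\lambda|/\sqrt\lambda}\le1+2\sqrt\lambda$, there are at most $(3e^2\sqrt\lambda)^k$ such vectors. We may therefore take $\eta=\frac12\ln\lambda+4$.

A Poisson variable $\xi$ of mean $\lambda$ satisfies $\E e^{v(\xi-\lambda)}\le e^{\lambda v^2}$ for $|v|\le1$, and so $\E e^{|\xi-\lambda|/\sqrt\lambda}\le2e$. Thus $k$ independent such variables violate Eq.~(\ref{list}) with probability at most $(2/e)^k$. The actual sizes are independent Poisson variables conditioned to have sum $g$, an event of probability at least $1/(e\sqrt g)$. So the probability that any block misses its list is negligible.

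\section{Expected Time to Reach the Cyclic States}\label{time}

The procedures below make several measurements in succession. We analyse the ideal process in which the true sizes are revealed after each measurement. The actual process agrees with it until the first error, and the sum of the error probabilities is negligible. The agents stop and declare failure if a measurement cannot be decoded or the stated time bound is exceeded.

\subsection{The RD cycle}

To name $n$ agents, we let many small groups simulate procedures of nearly minimal entropy, and measure their attendances together.

By the definition of $\kappa$, there is a constant $c_0$ such that, for every $c$, some procedure $\mathcal P_c$ names $c$ agents with certainty and has entropy at most $(\kappa+\epsilon)c+c_0$. Fix an integer $\lambda_0$ so large that
\[
c_0+\tfrac12\ln\lambda_0+4\le\epsilon\lambda_0,\qquad 4/\sqrt{\lambda_0}<\epsilon/2 .
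\]
Then fix $J$ so that each $\mathcal P_c$ with $c\le2\lambda_0$ lasts more than $J$ days with probability at most $\epsilon/4$.

One \emph{pass} acts on a group of $g$ unnamed agents, where $\sqrt n\le g\le n$. Let $m$ be the least multiple of $k$ that is at least $g/\lambda_0$. Then $\lambda=g/m\le\lambda_0$ and $\lambda\to\lambda_0$. The agents choose among $m$ cells at random and measure the sizes. By Eq.~(\ref{read}), this takes at most $O(\epsilon)g/\ln n+n^{1-\epsilon/2}$ days.

A cell of size $c>2\lambda_0$ has $c\le2|c-\lambda|$. By Eq.~(\ref{list}), such cells hold at most $4g/\sqrt\lambda\le\epsilon g/2$ agents, who wait for the next pass. Every other cell simulates $\mathcal P_c$ for up to $J$ steps, where $c$ is its size.

The state of a cell is the pair $(c,h)$, where $h$ is its simulated record. The number of states from which a step must be taken is bounded independently of $n$. We treat them in order of increasing length of $h$. Suppose that $m_{c,h}$ cells reach the state $(c,h)$. In each of them, the agents whom $\mathcal P_c$ would now send to A form a subcell. Given all previously revealed sizes, the sizes of these subcells are independent and have a common distribution, of entropy $\eta_{c,h}$, say. We measure them together, using Eq.~(\ref{read}).

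Let $m_c$ be the number of cells of size $c$, and let $P_c(h)$ be the probability that $\mathcal P_c$ reaches $h$. Given the cell sizes, the simulations are independent. So Hoeffding's inequality gives $m_{c,h}\le m_cP_c(h)+g^{2/3}$, except with negligible probability. By the chain rule, $\sum_hP_c(h)\eta_{c,h}$ is at most the entropy of $\mathcal P_c$. Therefore
\begin{equation}
\sum_{c,h}m_{c,h}\eta_{c,h}\le(\kappa+\epsilon)g+c_0m+o(g)\le(\kappa+3\epsilon)g,
\end{equation}
and the whole pass takes at most
\begin{equation}\label{pass}
(2\kappa+O(\epsilon))\frac g{\ln n}+O(n^{1-\epsilon/2})
\end{equation}
days. Again by Hoeffding's inequality, cells whose simulation is unfinished hold at most $\epsilon g/2$ agents, except with negligible probability. The finished cells take consecutive ranges of unused IDs. This leaves a group of at most $\epsilon g$ unnamed agents.

After $O(\ln n)$ passes fewer than $\sqrt n$ agents remain. The splitting procedure names them within $n^{2/3}$ days, except with negligible probability. Summing Eq.~(\ref{pass}) over the passes gives $(2\kappa+O(\epsilon))n/\ln n$. Letting $\epsilon$ tend to zero sufficiently slowly proves the upper bound for naming in Theorem~\ref{one}.

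To reach the RD cycle, the agents use halving to select the $N$ who will stay at A. They name the other $N+1$ as above, and start the cycle. The attendance on day $2r-1$ is $N$ plus the number of agents with ID $r$, so any error becomes public within one period. In that case they name the $N+1$ agents again by the splitting procedure. This costs $O(N)$ days on average, and is needed with negligible probability. The upper bound in Eq.~(\ref{mainRD}) follows.

\subsection{Cycles with $s$ switches per day}

Let $b\to\infty$ and $b=o(n)$. We first show that a group of $n$ agents can be divided into classes of known sizes at most $b$, with negligible failure probability, within
\begin{equation}\label{part}
(1+o(1))\frac{n\ln b}{b\ln n}
\end{equation}
days. It is enough to obtain the factor $1+O(\epsilon)$ for each fixed $\epsilon$.

\emph{The case $\ln b\le\sqrt{\ln n}$.} We again use passes. When $g\ge\sqrt n$ agents remain, they choose among $m$ cells, where $m$ is the least multiple of $k$ that is at least $g/((1-\epsilon)b)$. Then $\lambda\le(1-\epsilon)b$ and $\lambda\sim(1-\epsilon)b$. By Eq.~(\ref{read}), measuring the sizes takes at most
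\[
(1+O(\epsilon))\frac{g\ln b}{b\ln n}+n^{1-\epsilon/2}
\]
days. The nonempty cells of size at most $b$ become classes. A cell of size $c>b$ has $c-\lambda\ge\epsilon c$. So, by Eq.~(\ref{list}), at most $2g/(\epsilon\sqrt\lambda)\le\epsilon g$ agents go on to the next pass. When fewer than $\sqrt n$ remain, they are split into single agents as before. Since $b=n^{o(1)}$, the additive terms are of lower order, and the sum over the passes gives Eq.~(\ref{part}).

\emph{The case $\ln b>\sqrt{\ln n}$.} Here we use an explicit matrix. For integers $k\ge d\ge1$ and $u\ge2$, put
\begin{equation}\label{matrix}
G_{il}=p_i(l)\,u^{l-i},\qquad p_i(y)=\binom yi\binom{k-1-y}{d-1-i},
\end{equation}
where $0\le i<d$ and $0\le l<k$. An entry vanishes unless $0\le l-i\le k-d$. Hence the entries are nonnegative integers, at most $k^du^{k-d}$.

We claim that $G$ separates any two distinct integer vectors whose coordinates all differ by less than $u^d$. We have $p_i(l)=0$ for $0\le l<i$, and $p_i(i)>0$. So the $p_i$ form a basis of the polynomials of degree less than $d$. If $Gv=0$, it follows that $\sum_lp(l)u^lv_l=0$ for every such polynomial $p$. Taking falling factorials for $p$ shows that $(\zeta-u)^d$ divides $\sum_lv_l\zeta^l$. For an integer vector $v$ the quotient has integer coefficients. The first nonzero coordinate of $v$, if there is one, is then a multiple of $u^d$. This proves the claim.

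Let the agents choose among $m=\lceil n/((1-\epsilon)b)\rceil$ cells, and put $\lambda=n/m$. By the Chernoff bound, all sizes are within $\sqrt\lambda\ln n$ of $\lambda$, except with probability at most $2me^{-(\ln^2n)/3}$. For large $n$, these sizes are at most $b$. Choose
\[
d=\lceil1/\epsilon\rceil,\qquad u=\left\lfloor(2\sqrt b\ln n)^{1/d}\right\rfloor+1,\qquad k=d+\left\lfloor\left(\tfrac12-2\epsilon\right)\frac{\ln m}{\ln u}\right\rfloor .
\]
By the claim, $Gx_j$ determines $x_j$ within this range of sizes. Also $m\to\infty$ and $k=O(\ln m)$, so the entries of $G$ are at most $m^{1/2-\epsilon}$ for large $n$. We can therefore apply Eq.~(\ref{multi}) with $M=m$ and $K=\lceil m/k\rceil$. All sizes are found in at most $(1+\epsilon+o(1))dm/k$ days. Finally, $d\ln u\sim\frac12\ln b$, and hence
\[
\frac kd\ge1-\epsilon+(1-4\epsilon-o(1))\frac{\ln m}{\ln b}\ge(1-5\epsilon)\frac{\ln n}{\ln b}.
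\]
This proves Eq.~(\ref{part}) in the second case.

Now let $s\to\infty$ and $s=o(N)$, and put $b=\lfloor s/2\rfloor$. By halving, the agents select $U$, $V$ and $z$, select $b$ members of each camp, and divide these members into reserve classes. This takes $O(\ln N)$ days on average, and involves no errors. They divide the other $N-b$ members of $V$ into classes as above, and start the cycle of Section~\ref{cycles}. An agent without a class stays with her camp.

Errors are again detected with certainty. Before starting, the agents check that the computed sizes are at most $b$ and add up to $N-b$. Each class of positive computed size is then exchanged against a set that is known to have exactly that size. If a whole period shows the predicted attendances, all these sizes are correct, and the classes cover all $N-b$ agents. After any failure, the agents use the splitting procedure to enter the RD cycle, which is also an $s$-cycle. Thus
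\begin{equation}\label{upper}
T(N,s)\le(2+o(1))\frac{N\ln s}{s\ln N}+O(\ln N).
\end{equation}

The last term is of lower order when $s=o(N/\ln N)$, and at most of the same order when $s\le N/\ln N$. For bounded $s$ we use $T(N,s)\le T_{\rm RD}(N)$. Every sequence of values of $s$ has a subsequence that is bounded or tends to infinity, so both upper bounds in Theorem~\ref{two} follow.

\section{Optimality of the Strategies}\label{lower}

\subsection{The information in the record}

One attendance figure can carry up to $\ln(n+1)$ units of information. We show that no strategy obtains much more than half of this per day on average, however the agents use the record to correlate their choices.

Write $Y^t=(Y_1,\dots,Y_t)$ and $\mu_t=\E[Y_t\mid Y^{t-1}]$. Let $X_{i,t}$ be $1$ if agent $i$ is at A on day $t$, and $0$ otherwise. Permuting the seeds does not change the record. Hence $X_{i,t}=1$ has probability $Y_t/n$ given $Y^t$, and probability $\mu_t/n$ given $Y^{t-1}$. Since $X_{i,t}$ is a function of $\omega_i$ and $Y^{t-1}$, Pinsker's inequality gives the following bound on mutual information:
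\[
I(\omega_i;Y_t\mid Y^{t-1})\ge I(X_{i,t};Y_t\mid Y^{t-1})\ge\frac2{n^2}\E(Y_t-\mu_t)^2 .
\]
The seeds are independent, so $\sum_iI(\omega_i;Y^D)\le H(Y^D)$ for every $D$. This is the dependence-balance step \cite{hw}. Summing over $i$ and $t$ with the chain rule, we get
\begin{equation}\label{balance}
\E\sum_{t=1}^D(Y_t-\mu_t)^2\le\frac n2H(Y^D).
\end{equation}

Put $R=\sqrt n\ln n$ and $Z=1+\sqrt{2\pi}R$, so that $\ln Z\sim\frac12\ln n$. Give each record of positive probability the weight
\[
q(Y^D)=Z^{-D}\exp\left[-\frac1{2R^2}\sum_{t=1}^D(Y_t-\mu_t)^2\right].
\]
For every real $\mu$ we have $\sum_{y\in\mathbb Z}e^{-(y-\mu)^2/(2R^2)}\le Z$. So the weights of the records of length $D$ add up to at most one. We draw two conclusions.

First, $H(Y^D)\le D\ln(n+1)$. By Eq.~(\ref{balance}) and Markov's inequality, the sum in the exponent exceeds $DR^2$ with probability at most $1/\ln n$. Every other record has weight at least $(Z\sqrt e)^{-D}$. Hence there is a set $\mathcal R_D$ of records with
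\begin{equation}\label{typical}
|\mathcal R_D|\le(Z\sqrt e)^D,\qquad\Prob(Y^D\notin\mathcal R_D)\le1/\ln n .
\end{equation}

Second, let $\sigma$ be any random time of finite mean, not necessarily a stopping time. Suppose that the infinite record $Y$ is determined by $(\sigma,Y^\sigma,\Phi)$, where $\Phi$ takes at most $n$ values. Recall Gibbs' inequality: if positive weights add up to at most one, the entropy is at most the mean of minus their logarithm. Applied to this triple with the weights $n^{-1}2^{-\sigma-1}(n+1)^{-\sigma}$, it shows that $H(Y)$ is finite. With the weights $n^{-1}2^{-\sigma-1}q(Y^\sigma)$, and with $D\to\infty$ in Eq.~(\ref{balance}), it gives
\[
H(Y)\le\ln(2n)+\ln(2Z)\,\E\sigma+\frac{H(Y)}{4\ln^2n}.
\]
Therefore
\begin{equation}\label{rate}
H(Y)\le\left(\tfrac12+o(1)\right)(\ln n)\,\E\sigma+O(\ln n),
\end{equation}
uniformly over all strategies.

\subsection{IDs and the RD cycle}

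Consider a procedure with labels in $\{0,1,\dots,j\}$, where $j\le n$. Suppose that, with probability at least $1-\delta$, each positive label goes to exactly one agent. We claim that the entropy of its record is at least
\begin{equation}\label{complete}
H_n-H_{n-j}-O(1+\delta n).
\end{equation}

To see this, append $j$ days, on the $r$th of which just the agents with label $r$ go to A. These days have at most $\binom{n+j}j\le4^n$ outcomes, and the outcome $(1,\dots,1)$ has probability at least $1-\delta$. They add at most $\ln2+\delta n\ln4$ to the entropy. After this outcome, the other $n-j$ agents name themselves, adding at most $H_{n-j}+1$. After any other outcome, all agents start again, adding at most $H_n+1=O(n)$. The combined procedure names everyone with certainty, so its entropy is at least $H_n$. This proves the claim.

For a naming procedure with failure probability $o(1)$, take $j=n$, let $\sigma$ be its duration, and send everyone to B after it stops. Equations~(\ref{rate}) and (\ref{complete}) give $\E\sigma\ge(2\kappa-o(1))n/\ln n$.

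Now let $n=2N+1$, and consider a strategy that reaches the RD cycle with $\E\tau<\infty$. The infinite record is determined by $\tau$, $Y^\tau$ and the phase of the cycle. So Eq.~(\ref{rate}) applies with $\sigma=\tau$.

Choose $D$ with $\Prob(\tau>D)\le1/n$, and stop the strategy after $D+n$ days. If $\tau\le D$, exactly $N+1$ of the last $n$ days have attendance $N+1$. Each of these days has exactly one agent at A who is at B on all the other days of this period. Let that agent take as her label the rank of the day among these $N+1$ days, and let any agent for whom this rule gives no label in $\{1,\dots,N+1\}$ take $0$. Then Eq.~(\ref{complete}) applies with $j=N+1$ and $\delta=1/n$, and
\[
H(Y)\ge H(Y^{D+n})\ge H_{2N+1}-H_N-O(1)=(\kappa+o(1))N .
\]
With Eq.~(\ref{rate}), this gives $\E\tau\ge(2\kappa-o(1))N/\ln N$, and Theorem~\ref{one} is proved.

\subsection{General $s$-cycles}

In a general $s$-cycle the attendances are not prescribed, so the agents might go on learning during the first period. We need an estimate that allows for this. Keep $n=2N+1$, and put
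\begin{equation}\label{theta}
\beta=\lceil s/2\rceil,\qquad\theta=\min_{a\in\{1,\dots,\beta\}}\frac{\ln(\pi a/2)}{2(a+1)} .
\end{equation}
Then $0<\theta<1/8$, and $\theta\sim(\ln s)/s$ as $s\to\infty$. We claim that, under any strategy, the first $n$ days form a perfect stretch with at most $s$ switches per day with probability at most
\begin{equation}\label{rare}
2e\sqrt n\,\exp[-N\theta(1-\theta)].
\end{equation}

By Section~\ref{cycles}, in a perfect stretch either every agent visits A or every agent visits B. The two cases are symmetric, and we treat the first, at the cost of a factor $2$. Let $\xi_t$ be the number of agents whose first visit to A is on day $t$. At least $N$ agents start at B, so $\sum_{t=2}^n\xi_t\ge N$. The attendance changes by at most one from day to day, so at most $\beta$ of the agents who switch go from B to A. Hence each of the events
\[
\mathcal E_t=\{Y_t\in\{N,N+1\},\ \xi_t\le\beta\},\qquad2\le t\le n,
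\]
occurs.

Replace the $n$ seeds by a Poisson process of intensity $n$ on $[0,1]$, extending the strategy arbitrarily to records that were impossible. The original model is recovered by conditioning on an event of probability at least $1/(e\sqrt n)$.

Let $\mathcal G_{t-1}$ be the information consisting of the seeds of all agents who have visited A before day $t$. It determines $Y^{t-1}$, the set of seeds sent to A on day $t$, and $Y_t-\xi_t$. Whether a given record of length $t-1$ occurs depends only on the points in the union of the sets $Q_h$ used along it. The points outside this union form an independent Poisson process. So, given $\mathcal G_{t-1}$, the variable $\xi_t$ is Poisson with some mean $\lambda$, and $\mathcal E_t$ requires $\xi_t\in\{a,a+1\}$ for a known integer $a$.

We now show that
\begin{equation}\label{step}
\E\left[e^{\theta\xi_t}\mathbf 1_{\mathcal E_t}\mid\mathcal G_{t-1}\right]\le e^{\theta^2/2}.
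\end{equation}
If $a>\beta$, the left side is zero. If $1\le a\le\beta$, Stirling's bound shows that each of the two permitted values has probability at most $1/\sqrt{2\pi a}$. The left side is then at most $e^{\theta(a+1)}\sqrt{2/(\pi a)}$, which is at most one by Eq.~(\ref{theta}). If $a\le0$, it is at most
\[
\max_{\lambda\ge0}e^{-\lambda}(1+\lambda e^\theta)=\exp(\theta-1+e^{-\theta})\le e^{\theta^2/2}.
\]

Applying Eq.~(\ref{step}) successively to the $2N$ days $2,\dots,n$ gives
\[
\E\prod_{t=2}^ne^{\theta\xi_t}\mathbf 1_{\mathcal E_t}\le e^{N\theta^2}.
\]
On the event under consideration, the product is at least $e^{N\theta}$. Markov's inequality, followed by conditioning on the number of agents, proves Eq.~(\ref{rare}).

Finally, take any strategy and any fixed record $h$ of length $D$. The sets $Q_{hh'}$, as $h'$ varies, define a strategy in their own right. If $Y^D=h$ and $\tau\le D$, this strategy, run with the same seeds, begins with a perfect stretch that has at most $s$ switches per day. Thus Eq.~(\ref{rare}) bounds the joint probability $\Prob(Y^D=h,\ \tau\le D)$. Summing over the records in Eq.~(\ref{typical}), we obtain
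\begin{equation}\label{tail}
\Prob(\tau\le D)\le\frac1{\ln n}+2e\sqrt n\,(Z\sqrt e)^D\exp[-N\theta(1-\theta)].
\end{equation}

For $s=o(N)$ we have $N\theta/\ln N\to\infty$. So, for every fixed $\epsilon$, the right side tends to zero when $D=\lfloor(2-\epsilon)N\theta(1-\theta)/\ln N\rfloor$. Consequently
\begin{equation}
T(N,s)\ge(2-o(1))\frac{N\theta(1-\theta)}{\ln N}.
\end{equation}
For $s\to\infty$ this is the lower bound in Eq.~(\ref{mains}). For all $s\ge2$, the number $\theta(1-\theta)$ is at least a positive absolute constant times $(\ln s)/s$. This gives the uniform lower bound and completes the proof of Theorem~\ref{two}.

\section{Summary and Concluding Remarks}\label{summary}

We have shown that agents with a common strategy can reach the cycle of Rajpal and Dhar in $(2\kappa+o(1))N/\ln N$ days on average, and that no common strategy is asymptotically faster. We have also found the leading term, with an explicit constant, when $s$ switches per day are allowed and $1\ll s\ll N/\ln N$. In that range, Eq.~(\ref{tail}) shows that every strategy needs this long, to leading order, with probability tending to one.

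The two results have the same explanation. A day of play supplies about $\frac12\ln N$ units of information. The RD cycle requires about $\kappa N$ units. An $s$-cycle is obtained most cheaply from about $2N/s$ classes, whose sizes cost about $\frac12\ln s$ units each. The log-periodic factor found in \cite{rd} belongs to the particular splitting strategy, and is absent from the leading term of the optimal time.

We have not evaluated $\kappa$ beyond the bounds in Eq.~(\ref{kappa}). Nor have we found the leading constant of $T(N,s)$ for fixed $s$, or the optimal time for naming when no error at all is allowed. Our strategies are designed for large $N$, and some of their decoding steps search very long lists. Finally, we have assumed that all agents adopt the same strategy, and have not studied their incentives to deviate before the cycle is reached.

\end{document}
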